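\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{informal}{Informal Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\dv}{\operatorname{div}}
\allowdisplaybreaks

\title{An Exact Criterion for Second-Order Domination of\\
Sample Average Approximation under Analytic Convex Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when sample average approximation can be improved by order $n^{-2}$ at every positive Lipschitz density on some support, at a cost of $o(n^{-2})$ uniformly over all distributions. For real-analytic coercive losses with positive definite Hessian on a compact convex sample space, and under a full-rank condition, this is possible if and only if there are at least two decision variables and the gradient components span a space of functions of dimension at least four. For smooth isotropic losses of the same convexity on a convex polygon, the support can be the whole polygon, and the empirical average is the only resulting estimator that cannot be improved.
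\end{abstract}

\section{Introduction}
Our goal is to decide, for a broad class of smooth convex stochastic programs, whether one re-weighting of the data can beat sample average approximation (SAA) out of sample without a restriction on the shape of the distribution.

Let $\X\subset\R^m$ be compact and convex with nonempty interior, let $\M$ be the set of Borel probability measures on $\X$, and write $Pf=\int f\,dP$. A loss $\ell(x,\theta)$, $\theta\in\R^d$, defines the optimal decision
\[
\theta(P)=\operatorname*{argmin}_{\theta\in\R^d}P\ell(\cdot,\theta).
\]
If $\mu_n$ is the empirical measure of i.i.d.\ observations $X_1,\dots,X_n\sim P$, SAA returns $\hat\theta_n=\theta(\mu_n)$. Any other procedure $a_n(X_1,\dots,X_n)$ is compared with it through
\[
D_n(P)=\E\big[P\ell(\cdot,a_n)-P\ell(\cdot,\hat\theta_n)\big].
\]

For squared error, SAA is the empirical average. \citet{KK} asked whether a distributionally robust re-weighting $\nu_n\ll\mu_n$ can do better. They showed for $d=1$ that a small step along the sample skewness helps when the excess kurtosis is negative. The permitted step depends on $P$. For more general losses, robust or optimistic re-weightings can also beat SAA \citep{AP,GKL}, but the right sign and size again depend on $P$. \citet{Lam} and \citet{LW} show that, without side information, such gains are at most of second order, which here means $n^{-2}$.

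No procedure other than SAA has $D_n\le0$ on all of $\M$. This follows from the stepwise Bayes argument of \citet{MGV}, recalled in Appendix~\ref{appA}. We therefore allow a loss that is negligible compared with the gain. Call $Y\subseteq\X$ a \emph{support} if it is a finite union of full-dimensional convex polytopes. Let $\PP_L(Y)$ be the set of distributions on $Y$ whose Lebesgue density has an $L$-Lipschitz logarithm. A procedure \emph{dominates SAA on $Y$} (at second order) if
\begin{align}
\limsup_{n\to\infty}\ \sup_{P\in\M}\ n^2D_n(P)&\le0,\label{D1}\\
\limsup_{n\to\infty}\ \sup_{P\in\PP_L(Y)}n^2D_n(P)&<0\qquad\text{for every }L.\label{D2}
\end{align}
The procedure may depend on $\ell$ and $Y$, but not on $P$ or $L$. We study the following question:
\begin{center}
\textit{For exactly which losses can SAA be dominated?}
\end{center}

The theorem of \citet{Stein} suggests the answer $d\ge3$. The correct answer involves a second integer,
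\begin{equation}\label{rank}
r(\ell)=\dim\operatorname{span}\{\partial_{\theta_j}\ell(\cdot,\theta):\ 1\le j\le d,\ \theta\in\theta(\M)\},
\end{equation}
possibly infinite, which counts the sample averages needed to write down the optimality conditions.

\begin{informal}
Let $\ell$ be real analytic and coercive with positive definite Hessian in $\theta$, and let $x\mapsto\theta(\delta_x)$ have rank $d$ somewhere. Then SAA is dominated on some support if and only if $d\ge2$ and $r(\ell)\ge4$. When it is, a re-weighting of the sample dominates it.
\end{informal}

In this class, the only problems with several decision variables that escape are planar problems in which SAA is a function of one weighted mean in $\R^2$ (see Theorem~\ref{main}). No genericity is assumed. The support is constructed from the loss. For isotropic losses it can be prescribed (see Theorem~\ref{iso}).

\begin{informal}
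Let $\X$ be a convex polygon and let $\ell$ be a smooth coercive function of $|x-\theta|^2$ with positive definite Hessian in $\theta$. Then SAA is dominated on $\X$ if and only if it is not the empirical average.
\end{informal}

Our approach builds on several earlier ideas. \citet{Brown} connected admissibility with recurrence of a diffusion, and \citet{GS} and \citet{Levit85} developed second-order admissibility in parametric models. \citet{Levit90} studied second-order bounds in nonparametric linear problems. \citet{LL} showed that the effect of a nuisance parameter on a scalar parameter is governed by a vector field, and the fields $V_j$ below are nonparametric analogues of theirs. The closest precedent for the planar phenomenon is \citet{Berger}, who showed that a third, nuisance coordinate of a location vector can make the best invariant estimator of two coordinates inadmissible. \citet{BNS} studied finite-sample admissibility of SAA for linear and quadratic programs with Gaussian data. Finally, our use of random routes adapts the finite-energy flow criterion for transience \citep{Lyons}.

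The cases $d=1$ and $d\ge3$ come out as this theory would lead one to expect. The main contribution is the exact answer in the critical case $d=2$. Proofs are collected in the appendices.

\section{The second-order cost of correcting SAA}\label{sec2}
Throughout, $\nabla\ell$, $\nabla^2\ell$ and $\partial_j\ell$ denote derivatives in $\theta$, evaluated at $\theta(P)$ when no argument is shown. The following assumption is always in force.

\begin{assumption}\label{as1}
The loss is $C^\infty$ near $\X\times\R^d$, $\nabla^2\ell\succ0$, and $\min_{x\in\X}\ell(x,\theta)\to\infty$ as $|\theta|\to\infty$.
\end{assumption}

Then $\Theta=\theta(\M)$ is compact. Let $\mathcal B$ be the space of Lipschitz functions on $\X$, with norm $\|f\|=\sup|f|+\operatorname{Lip}(f)$. In the norm of $\mathcal B^*$, the sets $\M$ and $\PP_L(Y)$ are compact, and $\sup_P\E\|\mu_n-P\|\to0$. We call a function on $\M$ \emph{smooth} if it extends to a $C^2$ function with bounded derivatives on a neighborhood of $\M$ in $\mathcal B^*$. By the implicit function theorem, $\theta(P)$ has a $C^\infty$ extension, with
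\[
D\theta(P)[\sigma]=-H^{-1}\sigma\nabla\ell,\qquad H=P\nabla^2\ell .
\]
Set $\vartheta(x)=\theta(\delta_x)$, $\Sigma(P)=P[\nabla\ell\,\nabla\ell^\top]$ and $V_j(P)=-(\partial_j\ell)\,P\in\mathcal B^*$. Also set
\begin{equation}\label{b}
b(P)=P[\nabla^2\ell\,H^{-1}\nabla\ell]
=\tfrac12\iint\big(\nabla^2\ell(x)-\nabla^2\ell(y)\big)H^{-1}\big(\nabla\ell(x)-\nabla\ell(y)\big)\,dP(x)\,dP(y),
\end{equation}
where the second form uses $P\nabla\ell=0$. It follows that, for every $z\in\X$,
\begin{equation}\label{near}
|\theta(P)-\vartheta(z)|\le C\,P|x-z|,\qquad |b(P)|\le C\,P|x-z|^2 .
\end{equation}

\begin{lemma}[Uniform second-order expansion]\label{expansion}
Let $g:\M\to\R^d$ be smooth, and let $a_n=\hat\theta_n+g(\mu_n)/n+O(n^{-2})$ uniformly in the sample. Then, uniformly on $\M$,
\[
n^2D_n\to\Delta_g:=\tfrac12g^\top Hg+\dv g,\qquad\text{where}\quad \dv g:=\sum_{j}Dg_j[V_j]+b\cdot g .
\]
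\end{lemma}

For $\ell=\frac12(x-\theta)^2$ on the line, $b=0$ and $V_1$ is exponential tilting. With $m_k$ the $k$th central moment, $g=\lambda m_3$ gives $\Delta_g=\frac12\lambda^2m_3^2+\lambda(m_4-3m_2^2)$. Thus the kurtosis condition of \citet{KK} says that the skewness has negative divergence. The next result shows that, on the line, no procedure satisfying \eqref{D1} can gain at order $n^{-2}$ without some such restriction.

\begin{proposition}[Two obstructions]\label{obstruction}
Suppose that $d=1$, or that the span in \eqref{rank} has a basis $T_0,T_1,T_2$ with $T_0>0$. Let a procedure satisfy \eqref{D1}. Then for every $P_0\in\M$ there are distributions $P=e^fP_0$, with $\|f\|$ arbitrarily small, at which $\limsup_nn^2D_n(P)=0$. In particular, SAA is not dominated on any support.
\end{proposition}

\section{Re-weightings from random routes}\label{sec3}
A piecewise constant control $u_t\in\R^d$ moves a distribution according to $\dot P_t=\sum_ju_{t,j}V_j(P_t)$. The solution starting from $Q\in\M$ is
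\begin{equation}\label{flow}
P_t=\Phi_tQ=e^{-\Xi_t}Q,\qquad \Xi_t=\int_0^tu_s\cdot\nabla\ell(\cdot,\theta(P_s))\,ds .
\end{equation}
It remains a probability measure, and reversing the control shows that $\Phi_t$ is a bijection of $\M$. The role of the Jacobian is played by
\[
J_t(Q)=\exp\int_0^tb(P_s)\cdot u_s\,ds .
\]

A \emph{route} is a control that is constant on each \emph{leg} $[j,j+1)$, $j\ge0$. Call a compact set $K\subset\M$ \emph{transient} if there are a random route, a constant $c>0$, and numbers $\Lambda_j\ge1$, $\gamma_j>0$ with the following properties. For every realization, $J_t\ge c$ on $K$ and $|u_t|\le\Lambda_j$ on leg $j$. Moreover,
\begin{equation}\label{transient}
\sup_{P\in\M}\int_j^{j+1}\Pr\{P\in\Phi_tK\}\,dt\le\gamma_j,\qquad \sum_j\Lambda_j\sqrt{\gamma_j}<\infty .
\end{equation}
We often describe a leg as running $u$ for a length $\lambda$, which is the same as running $\lambda u$ for unit time.

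\begin{proposition}[Transience gives domination]\label{escape}
Let $Y$ be a support. Suppose that every $\PP_L(Y)$ is transient and that $\Sigma\succ0$ on it. Then there are data-driven probability measures $\nu_n\ll\mu_n$, with $\chi^2(\nu_n\|\mu_n)\le n^{-2+o(1)}$, such that $\theta(\nu_n)$ dominates SAA on $Y$.
\end{proposition}

Roughly, \eqref{transient} asks that legs of length $R$ spread over many more than $R^2$ distinguishable distributions. With three decision variables, straight routes into a vertex are enough.

\begin{lemma}[Straight routes into a vertex]\label{vertex}
Let the support $Y$ be a convex polytope with vertex $z$, and put $\psi=\nabla\ell(\cdot,\vartheta(z))$. Let $B\subset\R^d$ be compact with nonempty interior. Suppose that for some $c>0$, all $u\in B$, all $x\in Y$ and all $P$ on $Y$,
\begin{equation}\label{exposed}
u\cdot\psi(x)\ge c|x-z|,\qquad -u\cdot\nabla\ell(z,\theta(P))\ge c|\theta(P)-\vartheta(z)| .
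\end{equation}
Then, uniformly over constant controls $u\in B$ and starting points in $\PP_L(Y)$,
\begin{equation}\label{straight}
\|\Xi_t-t\,u\cdot\psi\|\le C\log(2+t),\qquad |\log J_t|\le C .
\end{equation}
If moreover $d\ge3$ and the components of $\psi$ are linearly independent on $Y$, then $\PP_L(Y)$ is transient.
\end{lemma}

\section{The losses for which SAA can be dominated}\label{sec4}
\begin{assumption}\label{as2}
The loss is real analytic near $\X\times\R^d$, and $D\vartheta$ has rank $d$ at some point of $\X$.
\end{assumption}

Let $d=2$. By \eqref{flow}, a control can move the log-density only within the plane
\[
\T_\theta=\operatorname{span}\{\partial_1\ell(\cdot,\theta),\partial_2\ell(\cdot,\theta)\},\qquad \theta=\theta(P).
\]
Straight routes therefore cannot be expected to spread fast enough. However, the plane turns as $\theta(P)$ moves.

\begin{lemma}[Rigidity of the gradient planes]\label{rigid}
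Under Assumptions~\ref{as1} and~\ref{as2}, let $d=2$ and $r(\ell)\ge4$. Then $\dim(\T_\theta+\T_{\theta'})=4$ for a dense set of pairs $(\theta,\theta')$.
\end{lemma}

To use this, we move almost all of the mass back and forth between two scenarios $z_0$ and $z_1$. While the mass is at $z_k$, one control leaves the weights of both scenarios unchanged and pushes the other weights down. By Lemma~\ref{rigid}, the pushes for $k=0$ and $k=1$ can be made linearly independent. Together with the transfer of mass they give three directions, although there are only two controls.

\begin{lemma}[Three directions from two controls]\label{edge}
Under the assumptions of Lemma~\ref{rigid}, there is a union $Y$ of four simplices such that every $\PP_L(Y)$ is transient and $\Sigma\succ0$ on it.
\end{lemma}

\begin{theorem}[Exact criterion]\label{main}
Under Assumptions~\ref{as1} and~\ref{as2}, the following are equivalent.
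\begin{enumerate}
\item[(i)] Some procedure dominates SAA on some support.
\item[(ii)] A re-weighted decision $\theta(\nu_n)$ with $\chi^2(\nu_n\|\mu_n)\le n^{-2+o(1)}$ dominates SAA on some support.
\item[(iii)] $d\ge2$ and $r(\ell)\ge4$.
\end{enumerate}
\end{theorem}

The criterion can be read off the loss. On a box with $x_3,x_4>0$, the loss
\[
\ell=\tfrac12x_3\theta_1^2-x_1\theta_1+\tfrac12x_4\theta_2^2-x_2\theta_2
\]
yields two ratios of sample means. It has $r=4$, so SAA is dominated on some support. If the ratios share the denominator $x_3$, then $r=3$ and SAA is dominated on no support. Fitting a straight line by ridge regression,
\[
\ell=\tfrac12(x_2-\theta_1-\theta_2x_1)^2+\tfrac\lambda2|\theta|^2,\qquad\lambda>0,
\]
has $r=5$, so it shows a Stein effect with only two coefficients.

\section{Isotropic losses and the empirical average}\label{sec5}
For isotropic losses the gain can be obtained at every positive Lipschitz density on a given polytope, and analyticity is not needed.

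\begin{theorem}[Domination on the whole sample space]\label{iso}
Let $\X\subset\R^d$ be a convex polytope, and let $\ell=\frac12\rho(|x-\theta|^2)$, with $\rho$ smooth, satisfy Assumption~\ref{as1}. Then SAA is dominated on $\X$ if and only if either $d\ge3$, or $d=2$ and $\rho$ is not affine on $[0,\operatorname{diam}(\X)^2]$. In these cases a re-weighting as in Proposition~\ref{escape} dominates it.
\end{theorem}

The profile $\rho$ is affine on this interval exactly when SAA equals the empirical average for all samples. Indeed, samples taking two values then force $\rho'(a^2)=\rho'(b^2)$ whenever $a,b>0$ and $a+b\le\operatorname{diam}(\X)$. The theorem covers $\rho(s)=\sqrt{1+s}$, and $\rho(s)=s+\lambda s^2$ for arbitrarily small $\lambda>0$. It also covers $\rho(s)=e^{\lambda s}$, which has the same minimizer as the Kullback--Leibler penalized robust mean squared error. Each estimator is judged by its own loss.

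\section{Conclusion and future work}
Under Assumptions~\ref{as1} and~\ref{as2}, two integers decide whether SAA can be dominated at second order: the number of decision variables and the dimension spanned by the gradients. The dominating re-weightings come from an existence argument, and we give no useful bound on the gain or on the sample size at which it appears. It remains open to find practical versions, to decide domination on a prescribed support for general losses, and to extend Theorem~\ref{iso} to convex bodies with curved boundary.

\appendix
\section{Appendix A (Proofs of Sections \ref{sec2}, \ref{sec3})}\label{appA}
Positive constants $c,C$ may change from line to line and may depend on $\ell$, $Y$ and $L$.

We first recall why exact domination on $\M$ is impossible. Among the samples on which $a_n\ne\hat\theta_n$, take one whose set $S$ of values is smallest. Integrate $D_n$ over the distributions on $S$ against $\prod_{x\in S}p_x^{-1}\,dp$. Only samples using all of $S$ contribute, and each contributes a positive multiple of $\mu_n\ell(\cdot,a_n)-\mu_n\ell(\cdot,\hat\theta_n)$. The integral is therefore positive.

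\begin{proof}[Proof of Lemma \ref{expansion}]
Since $\E|P\nabla\ell(\cdot,\hat\theta_n)|\to0$ uniformly in $P$, Taylor's formula gives, uniformly,
\[
n^2D_n(P)=n\,\E\big[P\nabla\ell(\cdot,\hat\theta_n)\cdot g(\mu_n)\big]+\tfrac12(g^\top Hg)(P)+o(1).
\]
Let $F(Q,x)=-\nabla\ell(x,\theta(Q))\cdot g(Q)$. Let $\mu_n'$ be $\mu_n$ with $X_1$ replaced by an independent copy $X_0$. Exchangeability and optimality give $\E F(\mu_n,X_1)=0$. Hence the first term on the right equals
\[
-n\,\E F(\mu_n,X_0)=n\,\E\big[F(\mu_n,X_1)-F(\mu_n',X_1)\big].
\]
Now $\mu_n-\mu_n'=(\delta_{X_1}-\delta_{X_0})/n$, and $D_QF$ is Lipschitz in $Q$ uniformly in $x$. So this term converges uniformly to
\[
\int D_QF(P,x)[\delta_x-P]\,dP(x)
=\int\Big(-\nabla\ell(x)\cdot Dg[\delta_x-P]+g^\top\nabla^2\ell(x)H^{-1}\nabla\ell(x)\Big)dP(x),
\]
which is $\dv g(P)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{obstruction}]
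In each case we use a family $(P_t)$ through $P_0$, with $t\in\R$ or $t\in\R^2$, and likelihood $\mathcal L_t=\prod_i(dP_t/dP_0)(X_i)$. We give it a prior density proportional to $\pi=\varphi^2w$, where $\varphi\in C_c^\infty$ and $w>0$ is specified below.

The Bayes decision is optimal for the posterior mean of $P_t$, so it lies in $\Theta$. Choose $\alpha>0$ with $\nabla^2\ell\succeq\alpha I$ on $\X\times\operatorname{conv}\Theta$. By strong convexity, the posterior cost of the Bayes decision relative to $\hat\theta_n$ is at least $-|\E[P_t\nabla\ell(\cdot,\hat\theta_n)\mid X]|^2/(2\alpha)$. If
\begin{equation}\label{Z}
\E[P_t\nabla\ell(\cdot,\hat\theta_n)\mid X]=n^{-1}\E[Z\mid X]
\end{equation}
for some $Z=Z(t,X)$, Jensen's inequality therefore gives, for every procedure,
\[
\int n^2D_n(P_t)\,\pi\,dt\ge-\frac1{2\alpha}\int\E_{P_t}|Z|^2\,\pi\,dt .
\]
We show in both cases that, with $C$ independent of $\varphi$,
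\begin{equation}\label{energy}
\liminf_n\int n^2D_n(P_t)\,\pi\,dt\ge-C\int|\nabla_t\varphi|^2dt .
\end{equation}

\emph{The case $d=1$.} Let $P_t$, $t\in\R$, be the flow of $V_1$, put $\theta_t=\theta(P_t)$, and let primes on $\ell$ denote $\theta$-derivatives. Then
\[
\dot\theta_t=P_t[\ell'^2]/H\ge0,\qquad b=-\dot H/H+P_t[\ell''']\,\dot\theta_t/H .
\]
Since $\theta_t$ is monotone and bounded, $w(t)=\exp\int_0^tb(P_s)\,ds$ is bounded. Put
\[
k_t(x)=\int_0^1\ell''\big(x,\theta_t+s(\hat\theta_n-\theta_t)\big)\,ds,\qquad N_t=\frac{P_tk_t}{\mu_nk_t}.
\]
The two optimality conditions give
\[
P_t\ell'(\cdot,\hat\theta_n)=-N_t\,\mu_n\ell'(\cdot,\theta_t)=n^{-1}N_t\,\partial_t\log\mathcal L_t .
\]
Integration by parts yields \eqref{Z} with $-Z=2N_t\dot\varphi/\varphi+bN_t+\dot N_t$. Under $P_t$ we have, boundedly and in probability, $N_t\to1$ and
\[
\dot N_t=\frac{-P_t[\ell'k_t]+P_t\dot k_t-N_t\,\mu_n\dot k_t}{\mu_nk_t}\to-b(P_t).
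\]
Hence $\int\E_{P_t}|Z|^2\pi\to4\int\dot\varphi^2w$, which proves \eqref{energy}.

\emph{The case of three functions.} Write $T=(T_1,T_2)$. For $t\in\R^2$ let $P_t=e^{t\cdot T-\beta(t)T_0}P_0$, where $\beta(t)$ is the unique normalizing value. Then $\nabla_t\beta=P_tT/P_tT_0$. We have $\nabla\ell(\cdot,\hat\theta_n)=aT_0+MT$ with bounded data-dependent coefficients $a$ and $M$. Eliminating $a$ by $\mu_n\nabla\ell(\cdot,\hat\theta_n)=0$ gives
\[
P_t\nabla\ell(\cdot,\hat\theta_n)=-\frac{P_tT_0}{n\,\mu_nT_0}\,M\nabla_t\log\mathcal L_t .
\]
Take $w=1/P_tT_0$. Integration by parts yields \eqref{Z} with $Z=2(P_tT_0/\mu_nT_0)M\nabla_t\varphi/\varphi$, which again proves \eqref{energy}.

\emph{Conclusion.} By \eqref{D1}, $\bar D(t)=\limsup_nn^2D_n(P_t)\le0$. The reverse Fatou lemma applies, also by \eqref{D1}, and gives $\int\bar D\varphi^2w\ge-C\int|\nabla_t\varphi|^2$. In dimensions one and two, $\varphi$ can equal $1$ on any given ball and have arbitrarily small Dirichlet integral. Thus $\bar D=0$ almost everywhere. Take such a $t$ near $0$.
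\end{proof}

\begin{proof}[Proof of Proposition \ref{escape}]
Fix $K=\PP_L(Y)$. We first find $\kappa>0$ such that, for every $\epsilon>0$, some smooth $g$ supported in $\{\Sigma\succ0\}$ satisfies
\begin{equation}\label{goal}
\Delta_g\le\epsilon-\kappa\mathbf 1_K\quad\text{on }\M .
\end{equation}
Here $\E$ averages over the route, $c$ is the lower bound on $J_t$, and $S=\sum_j\Lambda_j\sqrt{\gamma_j}$.

Fix an integer $k$. For smooth $f:\M\to[0,1]$ with $f=1$ on $K$, put $f_t=(f/J_t)\circ\Phi_t^{-1}$. For $t\le k+1$ the controls are bounded. By smooth dependence for differential equations in $\mathcal B^*$, the $f_t$ are therefore smooth, with a common neighborhood and common bounds. Differentiating $f_t(\Phi_tQ)J_t(Q)=f(Q)$ gives
\begin{equation}\label{continuity}
\partial_tf_t+\dv(u_tf_t)=0 .
\end{equation}

By the Stone--Weierstrass theorem, composed with smooth cutoffs, there is a decreasing sequence of such functions $f$ whose supports shrink to $K$. Along it, the continuous functions $\int_j^{j+1}\E f_t\,dt$ decrease to a limit that is at most $\gamma_j/c$. As $\M$ is compact, we can choose $f$ so that
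\begin{equation}\label{cong}
\int_j^{j+1}\E f_t\,dt\le2\gamma_j/c\quad\text{on }\M,\qquad j\le k .
\end{equation}
For $t\le k+1$ the maps $\Phi_t$ are uniformly Lipschitz and send $K$ into one compact set $\PP_{L'}(Y)$. So we can also arrange that all these $f_t$ vanish outside one compact subset of $\{\Sigma\succ0\}$.

Let $h$ be continuous with $h(0)=\kappa$ and slope $\kappa\Lambda_j\sqrt{\gamma_j}$ on leg $j$, so that $h\le\kappa(1+S)$. For $s\in[k,k+1]$ put
\[
g_s=-\E\int_0^sh(t)\,u_tf_t\,dt,\qquad I_s=\int_0^sh'(t)\,\E f_t\,dt .
\]
Equation \eqref{continuity} and integration by parts give
\[
\dv g_s=h(s)\,\E f_s-\kappa f-I_s .
\]
The Cauchy--Schwarz inequality and \eqref{cong} give
\[
|g_s|^2\le I_s\,\kappa^2(1+S)^2\sum_{j\le k}\frac{\Lambda_j^2}{\kappa\Lambda_j\sqrt{\gamma_j}}\cdot\frac{2\gamma_j}{c}
\le\frac{2\kappa S(1+S)^2}{c}\,I_s .
\]
Choose $\kappa$, independently of $k$, so small that $\frac12g_s^\top Hg_s\le I_s$. Since $\Delta_g$ is convex in $g$, the function $g=\int_k^{k+1}g_s\,ds$ satisfies
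\[
\Delta_g\le-\kappa f+2\kappa(1+S)\gamma_k/c .
\]
As $\gamma_k\to0$, this proves \eqref{goal}.

Let $g_{L,k}$ satisfy \eqref{goal} for $\PP_L(Y)$ with $\epsilon=1/k$, and let $g^{(k)}=\sum_{L=1}^k2^{-L}g_{L,k}$. Convexity and $\Delta_0=0$ give
\[
\Delta_{g^{(k)}}\le\frac1k-\sum_{L=1}^k2^{-L}\kappa_L\mathbf 1_{\PP_L(Y)} .
\]
With all coefficients evaluated at $\mu_n$, define
\[
\frac{d\nu_{n,k}}{d\mu_n}(x)=1-\frac1n\nabla\ell(x,\hat\theta_n)^\top\Sigma^{-1}Hg^{(k)},
\]
where the correction is zero if $g^{(k)}(\mu_n)=0$. For fixed $k$ the weights are $1+O(1/n)$, the total mass is one, and $\theta(\nu_{n,k})=\hat\theta_n+g^{(k)}(\mu_n)/n+O(n^{-2})$. By Lemma~\ref{expansion} there are increasing integers $n_k$ such that, for $n\ge n_k$, the weights are positive, $\chi^2(\nu_{n,k}\|\mu_n)\le n^{-2+1/k}$, and $|n^2D_n-\Delta_{g^{(k)}}|\le1/k$ on $\M$. Taking $\nu_n=\nu_{n,k}$ for $n_k\le n<n_{k+1}$ gives \eqref{D1} and \eqref{D2}.
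\end{proof}

We use the following fact several times. If a probability density $e^\eta$ on a fixed convex polytope with vertex $z$ satisfies $c\lambda|x-z|\le\eta(z)-\eta(x)\le C\lambda|x-z|$ with $\lambda\ge1$, then substituting $y=\lambda(x-z)$ gives
\begin{equation}\label{conc}
\int|x-z|^2e^{\eta}\,dx\le C'\lambda^{-2}.
\end{equation}

\begin{proof}[Proof of Lemma \ref{vertex}]
The log-density $\eta_t=\eta_0-\Xi_t$ of $P_t$ is $C(1+t)$-Lipschitz and $\int_Ye^{\eta_t}=1$. Hence $\eta_t(z)\le C\log(2+t)$. Also $|\eta_0|\le C$. The second inequality in \eqref{exposed} therefore gives
\[
c\int_0^t|\theta(P_s)-\vartheta(z)|\,ds\le-\Xi_t(z)\le C\log(2+t).
\]
By \eqref{flow}, this proves the first bound in \eqref{straight}. That bound and the first inequality in \eqref{exposed} allow us to apply \eqref{conc} with $\lambda=t$ for large $t$. So $|b(P_t)|\le C(1+t)^{-2}$ by \eqref{near}, which proves the second bound.

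For transience, draw $u$ uniformly from $B$ and run it for length $2^j$ on leg $j$. If $P\in\Phi_t\PP_L(Y)$, then $P$ determines $\Xi_t$ on $Y$ up to a bounded error. By \eqref{straight} and linear independence, at each time on leg $j\ge1$ this confines $u$ to a ball of radius $Cj2^{-j}$. Thus \eqref{transient} holds for $d\ge3$ with $\Lambda_j=C2^j$ and $\gamma_j=C((j+1)2^{-j})^d$.
\end{proof}

\section{Appendix B (Proofs of Sections \ref{sec4}, \ref{sec5})}\label{appB}
Under Assumption~\ref{as2}, fix an interior point $x_*$ of $\X$ at which $D\vartheta$ has rank $d$. Then $\vartheta$ is an open map near $x_*$. Differentiating $\nabla\ell(x,\vartheta(x))=0$ shows that $G=D_x\nabla\ell(x_*,\vartheta(x_*))$ has rank $d$. Consequently, $\Sigma(P)\succ0$ whenever $P$ has a density and is supported close enough to $x_*$.

\begin{proof}[Proof of Lemma \ref{rigid}]
The Gram determinant in $L^2(\X)$ of the four functions $\partial_j\ell(\cdot,\theta)$, $\partial_j\ell(\cdot,\theta')$ is analytic in $(\theta,\theta')$. If the lemma fails, it vanishes identically. Let $O$ be the set where $\dim\T_\theta=2$. It is open, contains $\vartheta(x_*)$, and is dense by analyticity. Any two of the planes $\T_\theta$, $\theta\in O$, then share a line.

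No nonzero function $\phi$ lies in all of these planes. Indeed, $\phi\in\T_{\vartheta(x)}$ forces $\phi(x)=0$, so $\phi$ would vanish near $x_*$ and hence on $\X$.

Take two distinct planes. They meet in a line $l$ and span a three-dimensional space $\T$. A plane of the family that does not contain $l$ meets these two in distinct lines, so it lies in $\T$. At least one such plane exists, by the previous paragraph. A plane that contains $l$ meets that one in a second line, so it lies in $\T$ too. By continuity $\T_\theta\subset\T$ for all $\theta$, which contradicts $r(\ell)\ge4$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{edge}]
\emph{Step 1: the support.} Let $e_1,e_2$ be the standard basis of $\R^2$. Put $y_0=0$, and choose $y_1$ and $y_2=y_3$ with $Gy_1=-e_1$ and $Gy_2=e_2$. For small $h>0$ let $B_i$ be the open ball of radius $h^2$ about $x_*+hy_i$. For $z_i\in B_i$ write $\psi_i(\theta)=\nabla\ell(z_i,\theta)$. For $\theta$ within $O(h)$ of $\vartheta(x_*)$,
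\begin{equation}\label{geom}
\psi_0-\psi_1=he_1+O(h^2),\qquad \psi_i-\psi_0=he_2+O(h^2)\quad(i=2,3).
\end{equation}
By \eqref{near}, every decision that occurs below is in this range.

By Lemma~\ref{rigid} and openness of $\vartheta$, choose $z_0,z_1$ so that $\T_{\vartheta(z_0)}+\T_{\vartheta(z_1)}$ has dimension four. For $k=0,1$ let $w_k=e_2+O(h)$ be a unit vector orthogonal to $(\psi_0-\psi_1)(\vartheta(z_k))$, and put
\[
\phi_k=w_k\cdot\nabla\ell(\cdot,\vartheta(z_k)).
\]
Each $\phi_k$ vanishes at $z_0$ and $z_1$, and is positive on $B_2$. The two functions are linearly independent on $\X$, hence on $B_2$ by analyticity. Choose $z_2,z_3\in B_2$ so that the positive vectors
\[
q_k=(\phi_k(z_2),\phi_k(z_3)),\qquad k=0,1,
\]
are linearly independent.

Put $u_*=e_2-e_1$. On a narrow cone about $y_2$, both $e_2\cdot Gy$ and $u_*\cdot Gy$ are at least $c|y|$. Take a full-dimensional simplex in this cone with a vertex at $0$, and let $Y_i$ be its translate by $z_i$. Make its diameter at most $h^2$, and small enough that the $Y_i$ are disjoint. For small $h$, which is now fixed,
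\begin{equation}\label{sharp}
u\cdot\big(\nabla\ell(x,\theta)-\psi_i(\theta)\big)\ge c|x-z_i|,\qquad x\in Y_i,\quad u\in\{u_*,w_0,w_1\}.
\end{equation}
Let $Y=\bigcup_iY_i$. Then $\Sigma\succ0$ on $\PP_L(Y)$.

\emph{Step 2: coordinates.} For $P$ with a positive density on $Y$, let $p_i=P(Y_i)$, let $P^{(i)}$ be the conditional law on $Y_i$, and put
\[
s=\log\frac{p_1}{p_0},\qquad \xi=\Big(\log\frac{p_0}{p_i}\Big)_{i=2,3},\qquad \sigma^2=\max_iP^{(i)}|x-z_i|^2,\qquad p=p_2+p_3 .
\]
Since $\frac{d}{dt}\log p_i=-u\cdot P^{(i)}\nabla\ell(\cdot,\theta(P))$, bounded controls give
\begin{equation}\label{dyn}
\dot s=u\cdot(\psi_0-\psi_1)(\theta(P))+O(\sigma),\qquad
\dot\xi_i=u\cdot(\psi_i-\psi_0)(\theta(P))+O(\sigma).
\end{equation}
Let $\bar P_s$ be the law on $\{z_0,z_1\}$ with log-odds $s$ for $z_1$. Then $|\theta(P)-\theta(\bar P_s)|\le C(\sigma+p)$. Define $\tau(s)$ and $\chi(s)\in\R^2$, both zero at $s=0$, by
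\[
\tau'=\frac1{e_1\cdot(\psi_0-\psi_1)},\qquad \chi_i'=\tau'\,e_1\cdot(\psi_i-\psi_0),
\]
with the right sides evaluated at $\theta(\bar P_s)$. Put $\zeta=\xi-\chi(s)$. By \eqref{geom}, the map $(s,\xi)\mapsto(\tau,\zeta)$ is bi-Lipschitz, and $\tau$ has the sign of $s$. In these coordinates \eqref{dyn} becomes
\begin{equation}\label{vel}
(\dot\tau,\dot\zeta)=
\begin{cases}
(\pm1,0)+O(\sigma+p), & u=\pm e_1,\\
(0,q_k)+O(\sigma+p+p_{1-k}), & u=w_k.
\end{cases}
\end{equation}
The second line uses $|\theta(P)-\vartheta(z_k)|\le C(\sigma+p+p_{1-k})$ and $\phi_k(z_0)=\phi_k(z_1)=0$.

\emph{Step 3: the route.} Start anywhere in $\PP_L(Y)$ and run $u_*$ for a large length $t_*$. On this leg $\sigma\le C/(1+t)$, by \eqref{sharp} and \eqref{conc}. Then \eqref{geom} and \eqref{dyn} give $1-p_0\le Ce^{-ct}$. So $(\dot s,\dot\xi)$ is within $C/(1+t)$ of a fixed vector $v$, whose first entry is negative and whose other entries are positive. At the end of the leg, $(s,\xi)=t_*v+O(\log t_*)$.

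Let $(\tau_*,\zeta_*)$ be the image of $t_*v$. Then $-\tau_*\asymp t_*$ and $|\zeta_*|\le C|\tau_*|$. From here on, the \emph{nominal} position starts at $(\tau_*,\zeta_*)$ and follows \eqref{vel} without the error terms. Its second component is $\zeta_*+\lambda_0q_0+\lambda_1q_1$, where $\lambda_k$ is the total length run with $w_k$.

Let $\epsilon>0$ be small and $R_0=|\tau_*|/\epsilon$. Draw $(\omega_0,\omega_1,\omega_2)$ uniformly from $[1,2]^3$. Stage $j$ has scale $R=2^jR_0$. Stage $0$ runs $w_0$ for length $R_0$. Each stage $j\ge1$ has four legs:
\begin{enumerate}
\item run $-e_1$ until the nominal $\tau$ equals $-\epsilon R\omega_2$;
\item run $w_0$ until $\lambda_0=R\omega_0$;
\item run $e_1$ until the nominal $\tau$ equals $\epsilon R\omega_2$;
\item run $w_1$ until $\lambda_1=R\omega_1$.
\end{enumerate}
The route does not depend on the starting distribution.

\emph{Step 4: tracking.} In stage $j\ge1$ we have $\lambda_0\ge R/2$, $|\zeta_*|\le C\epsilon R$, and nominally $|\tau|\le2\epsilon R$. The total length run with $\pm e_1$ is at most $16\epsilon R$. We can therefore fix $\epsilon$, independently of $t_*$, so that the following hold in every stage, including stage $0$, when $t_*$ is large:
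\begin{itemize}
\item both nominal coordinates $\xi_i$ are at least $cR$;
\item the nominal $s$ is at most $-cR$ on $w_0$-legs and at least $cR$ on $w_1$-legs;
\item $\sigma\le C/R$, by \eqref{sharp} and \eqref{conc}.
\end{itemize}
Constants may now depend on $\epsilon$ but not on $t_*$.

As long as the true position is within $\sqrt R$ of the nominal one, $p\le e^{-cR}$, and $p_{1-k}\le e^{-cR}$ on $w_k$-legs. The errors in \eqref{vel} are then $O(1/R)$, and they add up to $O(1)$ in each stage. The deviation is thus at most $C(\log t_*+j)\le C\log R$. For large $t_*$ this is less than $\sqrt R/2$, so by continuity the bound $C\log R$ holds throughout.

\emph{Step 5: the Jacobian.} Splitting the double integral in \eqref{b} over the sets $Y_i\times Y_k$ gives
\[
|b(\bar P_s)|\le Ce^{-|s|},\qquad |b(P)-b(\bar P_s)|\le C(\sigma^2+\sigma e^{-|s|}+p).
\]
Hence $\Gamma(s)=\int_0^s\tau'(a)\,e_1\cdot b(\bar P_a)\,da$ is bounded. On a $\pm e_1$-leg, \eqref{vel} shows that $|\dot s|\ge c$ and that
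\[
\Big|\frac d{dt}\big(\log J_t-\Gamma(s)\big)\Big|\le C(\sigma^2+\sigma e^{-|s|}+p).
\]
On a $w_k$-leg the same derivative is $O(\sigma^2+e^{-|s|}+p)$. In both cases its integral over the leg is $O(1/R)$. Summing over the stages shows that $\log J_t$ is bounded.

\emph{Step 6: spreading.} Suppose $P\in\Phi_t\PP_L(Y)$ at a time in stage $j\ge2$. By Step 4 and the independence of $q_0,q_1$, the nominal $(\tau,\lambda_0,\lambda_1)$ is within $C\log R$ of a point determined by $P$. On each leg, two of these coordinates are frozen, independent, and uniform on intervals of length at least $cR$. The third moves at constant speed through a distance of at least $cR$. So each leg has $\gamma\le C(R^{-1}\log R)^3$ and $\Lambda\le CR$. The sum of $R^{-1/2}\log^{3/2}R$ over the stages is finite, which proves \eqref{transient}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Clearly (ii) implies (i).

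Suppose (iii) fails. If $d=1$, Proposition~\ref{obstruction} rules out (i). Otherwise $d\ge2$ and $r(\ell)\le3$. Since $\vartheta(x_*)$ is interior to $\Theta$, difference quotients show that $T_0=\partial_1^2\ell(\cdot,\vartheta(x_*))>0$ lies in the span \eqref{rank}. The functions $T_j=\partial_j\ell(\cdot,\vartheta(x_*))$, $j=1,2$, are linearly independent and vanish at $x_*$. So $T_0,T_1,T_2$ form a basis, and Proposition~\ref{obstruction} again rules out (i).

Suppose (iii) holds. If $d=2$, Lemma~\ref{edge} and Proposition~\ref{escape} give (ii). If $d\ge3$, choose $u_0$ and $y$ with $u_0\cdot Gy>0$. Let $Y$ be a small simplex with vertex $x_*$, lying in a narrow cone about the direction $y$. For $u$ near $u_0$, $x\in Y$ and $\theta$ near $\vartheta(x_*)$,
\[
u\cdot\big(\nabla\ell(x,\theta)-\nabla\ell(x_*,\theta)\big)\ge c|x-x_*| .
\]
Taking $\theta=\vartheta(x_*)$ gives the first inequality in \eqref{exposed}. Taking $\theta=\theta(P)$, integrating against $P$ and using \eqref{near} gives the second. Since $G$ has rank $d$, Lemma~\ref{vertex} and Proposition~\ref{escape} give (ii).
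\end{proof}

\begin{proof}[Proof of Theorem \ref{iso}]
Write $\nabla\ell(x,\theta)=W(x-\theta)(\theta-x)$ with $W(y)=\rho'(|y|^2)$. Assumption~\ref{as1} gives $W>0$, and we scale the loss so that $W(0)=1$. The optimality condition reads
\begin{equation}\label{wmean}
\theta(P)=\frac{P[W(x-\theta(P))\,x]}{P[W(x-\theta(P))]} .
\end{equation}
Thus $\Theta=\X$. Also $\Sigma(P)\succ0$ whenever $P$ has a density. If $d=1$, or if $d=2$ and $\rho$ is affine on $[0,\operatorname{diam}(\X)^2]$, Proposition~\ref{obstruction} applies, in the latter case with the basis $1,x_1,x_2$.

In the remaining cases, place the origin at an endpoint of a diameter of $\X$, which is a vertex. Condition \eqref{exposed} holds with $z=0$ for every compact set of $u$ on which $-u\cdot x\ge c|x|$ for all $x\in\X$. For $d\ge3$, Lemma~\ref{vertex} and Proposition~\ref{escape} finish the proof. It remains to show that $\PP_L(\X)$ is transient when $d=2$ and $\rho$ is not affine on the stated interval.

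\emph{Step 1: three independent functions.} Use oblique coordinates $(x_1,x_2)$ along the two edges at the origin. Then $\X$ lies in the positive quadrant and coincides with it near $0$. Give controls the coordinates for which
\[
u\cdot\nabla\ell(x,\theta)=W(x-\theta)\big[u_1(x_1-\theta_1)+u_2(x_2-\theta_2)\big].
\]
Let $W_1=\partial W/\partial x_1$. It equals $\rho''(|x|^2)$ times a nonzero linear function. Hence $W_1(0)=0$, and $W_1\not\equiv0$ on $\X$ by the choice of origin. The functions
\begin{equation}\label{three}
x_1W,\qquad x_2W,\qquad x_2W_1
\end{equation}
are linearly independent on $\X$. In a linear relation, the edge $x_2=0$ shows that the first coefficient vanishes. Dividing by $x_2$ and letting $x\to0$ shows that the second vanishes, and then so does the third.

\emph{Step 2: the route.} We describe the route by $U=\int u\,dt$. Draw $(\omega_1,\omega_2,\omega_3)$ uniformly from $[1,2]^3$. For a large $R_0$, go straight from $0$ to $(R_0\omega_1,R_0\omega_2)$. In stage $j\ge0$, with $R=2^jR_0$, follow the four legs
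\begin{align*}
(R\omega_1,R\omega_2)&\to(R^{1/2}\omega_1,\,R\omega_2)\to(R^{1/2}\omega_1,\,R\omega_2+R^{3/4}\omega_3)\\
&\to(2R\omega_1,\,R\omega_2+R^{3/4}\omega_3)\to(2R\omega_1,\,2R\omega_2).
\end{align*}
Call the second leg \emph{short} and the others \emph{long}. Throughout the stage, $R^{1/2}\le U_1\le4R$ and $U_2\ge R$.

\emph{Step 3: tracking.} Put $\mathcal R=\Xi-W(x)(U_1x_1+U_2x_2)$. After the initial leg, $\|\mathcal R\|\le C\log R_0$ by \eqref{straight}. Suppose that $\|\mathcal R\|\le R^{1/3}$ and that $R_0$ is large. In the variables $y_i=U_ix_i$, the log-density of the current distribution $P$, minus its value at $0$, is at most $-c|y|$ and equals
\[
-(y_1+y_2)+O\Big(\frac{|y|^2+(1+\|\mathcal R\|)\,|y|}{U_1}\Big).
\]
The rescaled polygon contains the part of the quadrant where $|y|\le cU_1$. Comparison with two independent standard exponential variables gives
\[
P|x|^2\le\frac{C}{U_1^2},\qquad Px_1=\frac1{U_1}+O\Big(\frac{1+\|\mathcal R\|}{U_1^2}\Big),\qquad Px_2\le\frac CR .
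\]
By \eqref{wmean}, $\theta=\theta(P)$ satisfies $\theta=Px+O(P|x|^2)$. Hence, by \eqref{flow} and \eqref{near},
\[
\|\dot{\mathcal R}\|\le C|\dot U|/U_1,\qquad \Big|\frac d{dt}\log J_t\Big|\le C|\dot U|/U_1^2 .
\]
The integral of $|\dot U|/U_1$ is $O(\log R)$ on a long leg and $O(R^{1/4})$ on a short one. Summing over the stages gives $\|\mathcal R\|\le CR^{1/4}$, with $C$ independent of $R_0$. For large $R_0$ this is less than $R^{1/3}/2$, so by continuity it holds throughout. The integral of $|\dot U|/U_1^2$ over a stage is $O(R^{-1/4})$, so $\log J_t$ is bounded.

On a short leg we now have $\theta_1=1/U_1+O(R^{-3/4})$, $\theta_2=O(1/R)$ and $|\theta|^2=O(1/R)$. Thus, uniformly in $x$,
\[
\dot{\mathcal R}=\big[W(x-\theta)(x_2-\theta_2)-W(x)x_2\big]\dot U_2
=\Big[-\frac{x_2W_1(x)}{U_1}+O(R^{-3/4})\Big]\dot U_2 .
\]
Let $A$ be the integral of $dU_2/U_1$ over the short legs traversed so far. In stage $j$, uniformly in $x$,
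\begin{equation}\label{witness}
\Xi=U_1\,x_1W+U_2\,x_2W-A\,x_2W_1+O(\log^2R).
\end{equation}
With each leg taking unit time, $A=\lambda(t)\,\omega_3/\omega_1$ for a deterministic function $\lambda$, and $\lambda(t)\ge(R/2)^{1/4}$ in every stage $j\ge1$.

\emph{Step 4: spreading.} If $P\in\Phi_t\PP_L(\X)$, then $P$ determines $\Xi$ up to a bounded error. By \eqref{witness} and the independence of the functions \eqref{three}, it determines $(U_1,U_2,A)$ up to $E=C\log^2R$. Let $j\ge1$.

Given $(t,\omega_1)$, the condition on $A$ confines $\omega_3$ to an interval of length $CER^{-1/4}$. Given also $\omega_3$, the condition on $U_2$ confines $\omega_2$ to an interval of length $CE/R$. The condition on $U_1$ involves only $(t,\omega_1)$. On the first and third legs it confines $t$ to an interval of length $CE/R$. On the fourth leg it confines $\omega_1$ to an interval of length $CE/R$, and on the short leg to one of length $CER^{-1/2}$. We may therefore take
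\[
(\Lambda,\gamma)=
\begin{cases}
(CR,\ CE^3R^{-9/4})&\text{on long legs},\\
(CR^{3/4},\ CE^3R^{-7/4})&\text{on short legs}.
\end{cases}
\]
In both cases $\Lambda\sqrt\gamma\le CR^{-1/8}\log^3R$, which is summable over the stages. So $\PP_L(\X)$ is transient, and Proposition~\ref{escape} completes the proof.
\end{proof}

\end{document}
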